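\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\av}[1]{\overline{\mathbf{#1}}}
\newcommand{\Qr}{\overline{\mathbf{Q}}_r}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newenvironment{proof}{{\noindent\it Proof.}\quad}{\hfill $\square$\par}

\begin{document}

\title{DFedSat Revisited: A Short Convergence Proof for Decentralized Federated Learning over Unreliable Inter-Satellite Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Low Earth Orbit (LEO) satellites can train a common model by alternating local gradient steps with averaging over lossy links. Yang, Zhang and Liu proposed such a method, DFedSat, and stated a non-convex convergence bound for it. We give a short proof of that bound. All errors are measured in one mean-square norm over satellites, rounds and randomness. A single chain of inequalities then controls local drift and consensus error together, and no recursion has to be solved. The original statement needs a correction, since we show that it is false on part of its printed range. We obtain the same inequality, with the same constants, under an explicit condition whose threshold is optimal up to an absolute factor. The condition holds throughout the regime in which the original proof argues. The $\mathcal{O}(1/\sqrt{T})$ rate follows for the actual random packet losses, at every positive success probability.
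\end{abstract}

\section{Introduction}
A LEO constellation gathers more data than it can conveniently send to the ground. In decentralized federated learning (DFL), the satellites keep their data and exchange models over inter-satellite links (ISLs). Links within an orbital plane are stable, whereas links between planes lose packets. The DFedSat algorithm of Yang, Zhang and Liu \cite{yang} therefore averages exactly within each plane, gossips between planes, and lets a receiver substitute its own coordinates for those that did not arrive. Theorem 1 of \cite{yang} bounds the mean squared gradient at the network average.

Convergence proofs in this area go back to analyses of decentralized stochastic gradient descent (SGD) such as \cite{lian}. The argument of \cite{yang} is closest to those for DFedAvgM \cite{sun} and DFedSAM \cite{shi}. It solves one recursion for the local drift and another for the consensus error, and then eliminates the local gradients that appear in both. Koloskova et al.\ \cite{koloskova} treat local updates and random doubly stochastic mixing in a common framework, by deriving and then summing a consensus recursion over blocks of steps. Their rates are sharper than the bound considered here, and the dependence on the topology has recently been refined in \cite{takezawa}. Packet losses are analyzed, with one local step per round, by Yu et al.\ \cite{yu} and by Ye, Liang and Li \cite{ye}, whose Soft-DSGD already uses the substitution rule above.

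The theorem in \cite{yang} is stated for every stepsize $\eta<1/(4LI)$, where $L$ is the smoothness constant and $I$ is the number of local steps. It cannot be proved in that generality, for two reasons:

$\bullet$ Slow Mixing: The stepsize must shrink with the spectral gap. The appendix of \cite{yang} does assume in its last steps that $\eta=\mathcal{O}(1/(LI\sqrt T))$ with $T$ large, but the statement omits this.

$\bullet$ Moving Average: That appendix replaces the random mixing matrix by its expectation. In the algorithm itself, a packet lost in only one direction shifts the network average.

Our contributions are the following.

$\bullet$ We prove the inequality of \cite{yang}, with its constants, under an explicit condition that accounts for both effects. The proof has two steps: one self-bounding inequality for drift and consensus error, and the usual descent inequality. It requires no unrolling, geometric series or Lyapunov function. For the averaged recursion analyzed in \cite{yang}, it uses no auxiliary lemma.

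$\bullet$ With one elementary lemma on gossip, the same proof covers the actual packet losses.

$\bullet$ We give two counterexamples, which show that neither part of the added condition can be removed.

Several ingredients are borrowed. Bounding whole error sequences in norm and closing the loop is the small-gain method, which Nedi\'c, Olshevsky and Shi \cite{nedic} applied to gradient tracking; see also the $\ell_2$ estimates of Xu et al.\ \cite{xu}. Writing the local drift as a gradient sum plus a martingale is common in server-based federated learning, e.g., \cite[Lemma D.10]{morishita}. Charging the motion of the average to the decrease in disagreement is due to Frasca and Hendrickx \cite{frasca}. The simplification here comes from combining these ideas around one quantity, which bounds the distance of all local iterates from the average at the start of their round.

Section II fixes the model and Section III recalls DFedSat. Section IV states the convergence results, Section V states the counterexamples, and Section VI concludes. The main proof is in Appendix C.

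\textit{Notations}: A matrix $\mb X\in\R^{n\times d_w}$ has rows $\mb x_v$ and row mean $\av x$. We use the normalized norm $\|\mb X\|^2=\frac1n\sum_v\|\mb x_v\|^2$ and its inner product. A vector is identified with the matrix all of whose rows equal it, which preserves its Euclidean norm. Taking the row mean is then an orthogonal projection, with matrix $\mb J=\frac1n\mb 1\mb 1^\top$. In particular, the disagreement $V(\mb X):=\|\mb X-\av x\|^2$ is at most $\|\mb X-\mb z\|^2$ for every vector $\mb z$. We write $\odot$ for the entrywise product and $\|\cdot\|_{\rm op}$ for the spectral norm.

\section{System Model}

\subsection{LEO Satellite Constellations}
There are $M$ planes of $K$ satellites each, and $n=MK$. We write $u\sim v$ for the two inter-plane neighbors $u$ of satellite $v$, counted with multiplicity if $M\le2$. The inter-plane links form $K$ rings, each of which meets every plane once. As in \cite{yang}, the mixing weights are symmetric and doubly stochastic, which makes them $1/K$ within a plane and $1/3$ along a ring.\footnote{The weights in \cite{yang} are proportional to dataset sizes. Symmetry forces equal sizes within a plane. Along a ring with sizes $N_m$, it makes $N_m(N_{m-1}+N_m+N_{m+1})$ constant. Hence $N_{\max}(N_{\max}+2N_{\min})\le N_{\min}(N_{\min}+2N_{\max})$, and all sizes agree.}

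\subsection{Satellite Computing Model}
Satellite $v$ has a loss $f_v:\R^{d_w}\to\R$, and the objective is $f=\frac1n\sum_v f_v$. Let $\nabla F(\mb X)$ be the matrix with rows $\nabla f_v(\mb x_v)$. The rows of $\mb W^t$ are the models at the start of round $t$, and all rows of $\mb W^0$ equal a fixed vector $\mb w^0$. The local steps are
\begin{equation}\label{local}
\mb W^{t,0}=\mb W^t,\qquad \mb W^{t,i+1}=\mb W^{t,i}-\eta\big(\nabla F(\mb W^{t,i})+\boldsymbol\Xi^{t,i}\big),\quad 0\le i<I,
\end{equation}
where $\boldsymbol\Xi^{t,i}$ is the sampling noise. A consensus phase then maps $\mb Y^t:=\mb W^{t,I}$ to $\mb W^{t+1}$, using randomness independent of the past. We describe it by two numbers.

\textbf{Definition 1.} \textit{(Mixing parameters).} A consensus phase has parameters $\delta\in(0,1]$ and $\kappa\ge0$ if, for every fixed input $\mb Y$, its output $\mb W$ satisfies $\E\av w=\av y$ and
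\begin{align}
\E V(\mb W)&\le(1-\delta)^2V(\mb Y),\label{contract}\\
\E\|\av w-\av y\|^2&\le\kappa\big(V(\mb Y)-\E V(\mb W)\big).\label{shift}
\end{align}
Condition (\ref{contract}) is an expected consensus rate as in \cite{koloskova}, and (\ref{shift}) is a form of the accuracy condition of \cite{frasca}.

\subsection{ISL Packet Failure Model}
A mask $\mb m_{vu}\in\{0,1\}^{d_w}$ records which coordinates sent by $u$ reach $v$. Each entry has mean $p_{vu}=p_{uv}\ge p>0$. Masks are independent across directed links and gossip steps. Entries of the same mask may be dependent, as they are when they share a packet.

\section{DFedSat}
The consensus phase of DFedSat first applies the matrix $\mb Q_a$ that averages within each plane. It then performs $C\ge1$ self-compensated gossip steps, each of the form
\begin{equation}\label{gossip}
\mb X\mapsto\mb X+\mb Z,\qquad \mb z_v=\frac13\sum_{u\sim v}\mb m_{vu}\odot(\mb x_u-\mb x_v).
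\end{equation}
In expectation, such a step multiplies $\mb X$ by a symmetric doubly stochastic matrix $\Qr$. Let $\lambda\in[0,1)$ be any number such that
\begin{equation}\label{lambda}
\|\Qr^{\,C}\mb Q_a-\mb J\|_{\rm op}\le\lambda.
\end{equation}
This is the role of the product $\lambda_a\lambda_r^C$ of second eigenvalues in \cite{yang}. One may always take $\lambda_a=1$ and let $\lambda_r$ be the largest modulus of a nontrivial eigenvalue on any of the $K$ rings. Indeed, if $\av x=\mb 0$, then $\mb Q_a\mb X$ has mean zero on every ring. (The rings must be taken separately: for $M,K\ge2$, both full matrices have $1$ as a repeated eigenvalue.)

We distinguish two models.

1) \textit{Averaged model}: $\mb W^{t+1}=\Qr^{\,C}\mb Q_a\mb Y^t$. This is the recursion analyzed in \cite{yang}. It preserves the row mean, so (\ref{lambda}) gives at once the parameters
\begin{equation}\label{par1}
\delta=1-\lambda,\qquad\kappa=0.
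\end{equation}

2) \textit{Packet model}: the random steps (\ref{gossip}) are executed. By Lemma 1 in Appendix A, it has parameters
\begin{equation}\label{par2}
\delta=\frac{1-\lambda^2}{6},\qquad\kappa=\frac{1-p}{n}.
\end{equation}

In both cases $\delta\le1-\lambda$. The two recursions coincide when $p=1$.

\section{Convergence Analysis}
We work under the three assumptions of \cite{yang}.

\textbf{Assumption 1.} \textit{(Smoothness).} Every $f_v$ is differentiable, with an $L$-Lipschitz gradient.

\textbf{Assumption 2.} \textit{(Local noise).} Given the past, $\boldsymbol\Xi^{t,i}$ has mean zero and second moment at most $\sigma^2$.

\textbf{Assumption 3.} \textit{(Heterogeneity).} For every $\mb w$, we have $\frac1n\sum_v\|\nabla f_v(\mb w)-\nabla f(\mb w)\|^2\le\zeta^2$.

The last two are displayed in \cite{yang} without squares on the norms, and unbiasedness is implicit there. We state them as the variance bounds that its text describes and its proofs use. Put
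\begin{gather*}
G^2=\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\av w^t)\|^2,\qquad \Delta=f(\mb w^0)-\E f(\av w^T),\\
h=\eta I,\qquad\gamma=\eta LI,\qquad\nu^2=\zeta^2+\frac{\sigma^2}{I},\qquad\theta=\frac{\gamma}{\delta^2}+\frac\kappa\delta.
\end{gather*}
The inequality asserted in \cite[Theorem 1]{yang} is
\begin{equation}\label{target}
G^2\le\frac{2\Delta}{T(\eta I-\alpha)}+\frac{\beta\big(\eta L^2I+L+\frac{L^2\alpha}{(1-\lambda)^2}\big)}{\eta I-\alpha}.
\end{equation}
Its constants occur there in two versions. The appendix arrives at
\begin{equation}\label{plus}
\alpha=36\eta^3L^2I^3+36\eta^2LI^2,\qquad\beta=6\eta^2I\sigma^2+18\eta^2I^2\zeta^2,
\end{equation}
and requires $\alpha<\eta I$, while the statement prints
\begin{equation}\label{minus}
\alpha=36\eta^3L^2I^3-36\eta^2LI^2,\qquad\beta=6\eta^2I^2\sigma^2+18\eta^2I^2\zeta^2.
\end{equation}
Both versions follow from one simpler bound.

\textbf{Theorem 1.} Consider either model under Assumptions 1--3, with $0<\gamma\le\delta/2$, and set $\varepsilon=(4+8\theta)\gamma$. For every $T\ge1$,
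\begin{equation}\label{main}
\Big(\frac32-\varepsilon\Big)G^2\le\frac{2\Delta}{hT}+\varepsilon\nu^2.
\end{equation}
In particular:

(a) If $\theta\le1/4$ and $\alpha<\eta I$, then (\ref{target}) holds with the constants (\ref{plus}).

(b) If $\theta\le1/8$ and $\gamma\le1/82$, then (\ref{target}) holds with the constants (\ref{minus}).

\begin{proof}
The proof is given in Appendix C.
\end{proof}

\textbf{Corollary 1.} Let $\eta=c_0/(LI\sqrt T)$ with $c_0>0$, and put $b=6+8\kappa/\delta$. In either model, once $\sqrt T\ge c_0\max\{4/\delta^2,2b\}$,
\begin{equation}
G^2\le\frac{2L\Delta}{c_0\sqrt T}+\frac{bc_0}{\sqrt T}\Big(\zeta^2+\frac{\sigma^2}{I}\Big).
\end{equation}

\begin{proof}
Here $\gamma\le\delta^2/4$, so (\ref{main}) applies with $\varepsilon\le b\gamma\le1/2$.
\end{proof}

\textbf{Remark 1.} In the averaged model, the condition $\theta\le1/4$ reads
\[
\eta\le\frac{(1-\lambda)^2}{4LI},
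\]
which is the printed threshold multiplied by the squared spectral gap. If $\eta=\mathcal O(1/(LI\sqrt T))$ and $T$ is large, as assumed in the appendix of \cite{yang}, then both (a) and (b) apply. Corollary 1 gives the rate of \cite[Corollary 1]{yang} without its $T^{-3/2}$ term. It also holds in the packet model for every $p>0$, with no restriction on $\kappa/\delta$.

\section{Tightness Results}
We next show that each summand of $\theta$ is needed. Both examples satisfy Assumptions 1--3 with $K=I=C=1$, $\sigma=0$ and $f\ge0$. Thus $\mb Q_a$ is the identity, and $\lambda=\lambda_a\lambda_r$ is simply the second eigenvalue of $\Qr$. Their stepsizes satisfy $\eta<1/(4LI)$ and $\alpha<\eta I$, and they refute (\ref{target}) for both (\ref{plus}) and (\ref{minus}). The proofs are in Appendix D.

\subsection{Impact of the Spectral Gap}
\textbf{Proposition 1.} There is an absolute constant $\Theta$ with the following property. For every sufficiently large $M$, there is an instance with $p=1$ and $\gamma=\Theta(1-\lambda)^2$ for which (\ref{target}) fails for all large $T$.

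Hence the thresholds on $\theta$ in Theorem 1 can be raised by at most an absolute factor, even with perfect links. The example exploits the familiar bias of order $\eta/(1-\lambda)$ in decentralized gradient descent \cite{yuan,koloskova}. In \cite[Appendix D]{yang}, this contribution is lost in the estimate of $T_1$, where gradients at the average model are replaced by gradients at the local models.

\subsection{Impact of Packet Losses}
\textbf{Proposition 2.} In the packet model with $M=3$ and all $p_{vu}=1/200$, there are quadratic losses for which, at every sufficiently small stepsize, (\ref{target}) fails for all large $T$.

Thus a small stepsize cannot replace the restriction on $\kappa/\delta$ if the constants of (\ref{target}) are to be kept.

\section{Conclusion}
Once the average over rounds is built into the norm, the convergence of DFedSat follows from one self-bounding inequality and one descent inequality. This gives the bound of \cite{yang} with its original constants, in the regime of the original argument and also under random packet losses with $\kappa/\delta$ small. The unrestricted statement is false, but the $\mathcal O(1/\sqrt T)$ rate holds at every positive success probability.

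\appendices

\section{Technical Preliminaries}
For a sequence of random matrices or vectors, define
\[
\tn{\mb X^t}^2=\frac1T\sum_{t=0}^{T-1}\E\|\mb X^t\|^2,
\]
where $t$ is a dummy index. This is an $L^2$ norm, so the triangle and Cauchy--Schwarz inequalities apply. All iterates are square-integrable, by induction from Assumptions 1 and 2, so the quantities below are finite.

The following lemma is needed only for the packet model. Its one-step estimates are of the kind proved in \cite[Lemma 3 and Theorem 5]{frasca}, and we derive them in full.

\textbf{Lemma 1.} The packet model satisfies Definition 1 with the parameters (\ref{par2}).

\section{Proof of Lemma 1}
\begin{proof}
Consider the convex quadratic form
\[
\mathcal E(\mb X)=\langle\mb X,(\mb I_n-\Qr)\mb X\rangle=\frac1{6n}\sum_v\sum_{u\sim v}p_{vu}\|\mb x_u-\mb x_v\|^2.
\]
In one step (\ref{gossip}) from a fixed $\mb X$, we have $\E\mb Z=(\Qr-\mb I_n)\mb X$. Since each $\mb z_v$ has two summands, we also have $\E\|\mb Z\|^2\le\frac43\mathcal E(\mb X)$. Therefore
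\begin{equation}\label{onestep}
\E V(\mb X+\mb Z)\le\E\|\mb X-\av x+\mb Z\|^2=V(\mb X)-2\mathcal E(\mb X)+\E\|\mb Z\|^2\le V(\mb X)-\tfrac23\mathcal E(\mb X).
\end{equation}
Moreover $\E\av z=\mb 0$, and independence of the masks gives
\begin{equation}\label{var}
\E\|\av z\|^2=\frac1{9n^2}\sum_v\sum_{u\sim v}p_{vu}(1-p_{vu})\|\mb x_u-\mb x_v\|^2\le\tfrac23\kappa\,\mathcal E(\mb X)\le\kappa\big(V(\mb X)-\E V(\mb X+\mb Z)\big).
\end{equation}

Let $\mb X^0=\mb Q_a\mb Y,\mb X^1,\dots,\mb X^C=\mb W$ be the gossip iterates. Their row means form a martingale that starts at $\av y$, so $\E\av w=\av y$ and the variances (\ref{var}) add. Since $V(\mb X^0)\le V(\mb Y)$, this proves (\ref{shift}).

Next, $2\mathcal E(\mb X)\ge V(\mb X)-V(\Qr\mb X)$, because the difference equals $\|(\mb I_n-\Qr)\mb X\|^2$. Sum (\ref{onestep}) over the steps, and apply Jensen's inequality with $\E\mb X^c=\Qr^{\,c}\mb X^0$:
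\[
V(\mb X^0)-\E V(\mb W)\ge\frac23\sum_{c=0}^{C-1}\mathcal E(\Qr^{\,c}\mb X^0)\ge\frac13\big(V(\mb X^0)-V(\Qr^{\,C}\mb X^0)\big).
\]
By (\ref{lambda}), it follows that $\E V(\mb W)\le\frac{2+\lambda^2}{3}V(\mb Y)=(1-2\delta)V(\mb Y)$, which implies (\ref{contract}).
\end{proof}

\section{Proof of Theorem 1}
\begin{proof}
Let $S=\sqrt{G^2+\nu^2}$. Define the consensus error, the local drift, and their sum:
\[
D=\tn{\mb W^t-\av w^t},\qquad U=\max_{0\le i\le I}\tn{\mb W^{t,i}-\mb W^t},\qquad R=D+U.
\]
By the triangle inequality, $\tn{\mb W^{t,i}-\av w^t}\le R$ for every $i$.

\textit{1) Drift and consensus error.} Since $V(\mb W^0)=0$ and $V(\mb Y^t)\le\|\mb Y^t-\av w^t\|^2$, we have
\begin{equation}\label{ends}
D\le\tn{\mb W^{t+1}-\av w^{t+1}},\qquad\tn{\mb Y^t-\av y^t}\le R.
\end{equation}
So (\ref{contract}) gives $D\le(1-\delta)R$, that is, $\delta R\le U$. On the other hand, by (\ref{local}),
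\begin{equation}\label{split}
\mb W^{t,i}-\mb W^t=-\eta\sum_{j<i}\big(\nabla F(\av w^t)+\boldsymbol\Xi^{t,j}\big)-\eta\sum_{j<i}\big(\nabla F(\mb W^{t,j})-\nabla F(\av w^t)\big).
\end{equation}
The noise terms are orthogonal in $L^2$ to each other and to $\nabla F(\av w^t)$, and Assumption 3 gives $\tn{\nabla F(\av w^t)}^2\le G^2+\zeta^2$. Hence the first term has squared norm at most $\eta^2\big(i^2(G^2+\zeta^2)+i\sigma^2\big)\le h^2S^2$. The second has norm at most $\eta ILR=\gamma R$. As $\gamma\le\delta/2$,
\begin{equation}\label{key}
\boxed{\ \delta R\le U\le hS+\gamma R\le hS+U/2.\ }
\end{equation}
Thus $U\le2hS$ and $R\le2hS/\delta$.

\textit{2) Descent.} The shift $\av w^{t+1}-\av y^t$ has mean zero given everything before the consensus phase, so it is orthogonal to $\av y^t-\av w^t$. By (\ref{shift}) and (\ref{ends}),
\[
\tn{\av w^{t+1}-\av w^t}^2\le\tn{\av y^t-\av w^t}^2+\kappa(R^2-D^2)\le U^2+2\kappa RU.
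\]
For $i=I$, the row mean of (\ref{split}) is $\av y^t-\av w^t$. Its first term has conditional expectation $-h\nabla f(\av w^t)$ at the start of round $t$, and its second has norm at most $\gamma R$. Averaging the smoothness inequality
\[
f(\av w^{t+1})\le f(\av w^t)+\langle\nabla f(\av w^t),\av w^{t+1}-\av w^t\rangle+\tfrac L2\|\av w^{t+1}-\av w^t\|^2
\]
over rounds and randomness therefore gives
\[
hG^2\le\frac\Delta T+\gamma GR+\frac L2(U^2+2\kappa RU).
\]
Multiply by $2/h$, use $2LGR\le\frac12G^2+2L^2R^2$, and insert the bounds on $U$ and $R$:
\[
\frac32G^2\le\frac{2\Delta}{hT}+\Big(\frac{8\gamma^2}{\delta^2}+4\gamma+\frac{8\kappa\gamma}{\delta}\Big)S^2=\frac{2\Delta}{hT}+\varepsilon(G^2+\nu^2).
\]
This is (\ref{main}).

It remains to compare constants. Put $a=\alpha/h=36\gamma(\gamma\pm1)$. For $a<1$, inequality (\ref{target}) is equivalent to
\begin{equation}\label{normal}
(1-a)G^2\le\frac{2\Delta}{hT}+\frac{\beta L}{h}\Big[1+\gamma+\frac{\gamma a}{(1-\lambda)^2}\Big],
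\end{equation}
and both versions of $\beta$ satisfy $\beta L/h\ge6\gamma\nu^2$. In case (a), we have $\varepsilon\le6\gamma\le a$, and the bracket is at least $1$. In case (b), we have $\varepsilon\le5\gamma$ and $-36\gamma\le a<0$. Then $1-a\le\frac32-\varepsilon$ because $41\gamma\le\frac12$, and the bracket is at least $1-36\gamma\theta\ge\frac56$. In both cases (\ref{main}) implies (\ref{normal}).
\end{proof}

\textbf{Remark 2.} The same proof gives the linear speedup known from \cite{lian,koloskova} when the satellites sample independently. In that case (\ref{split}) yields $\tn{\av y^t-\av w^t}^2\le2h^2\big(G^2+\sigma^2/(nI)\big)+2\gamma^2R^2$. Using this in place of $U^2$ in the descent step, together with $\gamma\le1/2$, gives
\[
\Big(\frac32-2\gamma-12\theta\gamma\Big)G^2\le\frac{2\Delta}{hT}+\frac{2\gamma\sigma^2}{nI}+12\theta\gamma\nu^2.
\]

\section{Proofs of Propositions 1 and 2}
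Both examples start at a minimizer of $f$, so $\Delta\le0$. Since $\sigma=0$, we have $\beta L/h=18\gamma\zeta^2$. By (\ref{normal}), either version of (\ref{target}) would imply
\begin{equation}\label{would}
G^2\le(18+o(1))\gamma\zeta^2\qquad\text{as }\gamma/(1-\lambda)\to0,
\end{equation}
uniformly in $T$.

\subsection{Proof of Proposition 1}
\begin{proof}
Write $\mb w=(\mb x,s)\in\R^2\times\R$. Fix a smooth compactly supported map $\phi:\R^3\to\R^2$ that equals $(1+s)\mb x$ on the ball of radius $2$ about the origin. For $1\le m\le M$, set
\[
\mb e_m=\Big(\cos\frac{2\pi m}M,\ \sin\frac{2\pi m}M\Big),\qquad f_m(\mb x,s)=\frac{s^2}2-\langle\mb e_m,\phi(\mb x,s)\rangle.
\]
Then $f=s^2/2$, and Assumptions 1 and 3 hold with positive constants $L,\zeta$ that do not depend on $M$. The ring has $\lambda=(1+2\cos(2\pi/M))/3$, and $\mb e_{m-1}+\mb e_m+\mb e_{m+1}=3\lambda\mb e_m$. Take $\Theta=19L^2\zeta^2$ and $\gamma=\Theta(1-\lambda)^2$. As $M\to\infty$, we have $\lambda\to1$ and $\gamma/(1-\lambda)\to0$.

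Start at $\mb w^0=\mb 0$. As long as the iterates stay inside the ball, they have the form $\mb w_m^t=(r_t\mb e_m,s_t)$, where
\[
r_{t+1}=\lambda\big(r_t+\eta(1+s_t)\big),\qquad s_{t+1}=(1-\eta)s_t+\eta r_t.
\]
For large $M$, this affine map has nonnegative coefficients and the unique fixed point $(r_*,r_*)$, with
\[
r_*=\frac{\lambda\eta}{1-\lambda-\lambda\eta}\in(0,1].
\]
Hence $(r_t,s_t)$ increases coordinatewise from $(0,0)$ to $(r_*,r_*)$, and the iterates never leave the ball. Since $\av w^t=(\mb 0,s_t)$,
\[
\lim_{T\to\infty}G^2=r_*^2\ge\frac{\lambda^2\gamma^2}{L^2(1-\lambda)^2}=19\lambda^2\gamma\zeta^2.
\]
This contradicts (\ref{would}) for large $M$.
\end{proof}

\subsection{Proof of Proposition 2}
\begin{proof}
Let $f_m(w)=w^2/2-g_mw$ on $\R$, where $\sum_mg_m=0$ and $\frac13\sum_mg_m^2=1$, and start at $w^0=0$. Then $f=w^2/2$, $L=\zeta=1$ and $\gamma=\eta$. Also $\Qr=(1-p)\mb I_3+p\mb J$, so $\lambda=1-p$.

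The local step is $y_m^t=(1-\eta)w_m^t+\eta g_m$. All expected row means vanish, and hence $\E y_m^{t+1}=(1-\eta)(1-p)\E y_m^t+\eta g_m$. Thus $\E y_m^t\to\eta g_m/(p+\eta-p\eta)$, and Jensen's inequality gives $\liminf_t\E V(\mb Y^t)\ge\eta^2/(p+\eta)^2$.

On three nodes, $\sum_v\sum_{u\sim v}(y_u-y_v)^2=18V(\mb Y)$. The equality in (\ref{var}) therefore yields
\[
\E(\overline w^{t+1})^2=(1-\eta)^2\,\E(\overline w^t)^2+\tfrac29p(1-p)\,\E V(\mb Y^t).
\]
Since $1-(1-\eta)^2\le2\eta$, we obtain for $p=1/200$ that
\[
\liminf_{T\to\infty}G^2\ge\frac{p(1-p)\eta}{9(p+\eta)^2}=\Big(\frac{199}9+o(1)\Big)\eta\qquad\text{as }\eta\to0.
\]
As $199/9>18$, this contradicts (\ref{would}).
\end{proof}

\end{document}
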